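\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\pr}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\Res}{Res}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{obs}[theorem]{Remark}

\begin{document}

\title[Functional averages with arbitrary Dyson index]{Functional Averages over Gaussian Ensembles with Arbitrary Dyson Index}
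\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\bW$ be the $N\times N$ $\beta$--Wishart matrix with an $n\times n$ positive definite covariance $\bA$. For $\beta=1,2,4$ this is $\bH^{*}\bA\bH$, where $\bH$ is a real, complex or quaternion Gaussian matrix. Tucci and Vega computed $\E[\Tr f(\bW)]$ when $\beta=2$, $n=N$ and $\bA$ has distinct eigenvalues. We give an exact formula for every $\beta>0$, all $n$, $N$ and $\bA$, and every $f$ that is integrable against the mean eigenvalue distribution. The mean eigenvalue density is an $N$--fold contour integral of an elementary function. If $\beta/2=p/q$ in lowest terms and $N\geq q$, it is also a $(p+q)$--fold integral of this kind, and $p$ of the integrations reduce to finite sums. For even $\beta$, which includes the quaternion case, the average becomes a finite sum of one dimensional integrals. We also prove that these numbers of integrations are optimal within a precisely defined class of formulas, namely those that hold for all $\bA$ and whose integrand is multiplicative over the eigenvalues of $\bA$.
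\end{abstract}

\maketitle

\section{Introduction}

\noindent Many quantities in multivariate statistics and in wireless communications are averages of a function over the eigenvalues of a Gaussian sample covariance matrix. A standard example is the MIMO channel
$$
\mathbf{y}=\bA^{1/2}\bH\mathbf{u}+\mathbf{n}
$$
with $N$ transmit and $n$ receive antennas. Here the $n\times N$ matrix $\bH$, the input $\mathbf{u}$ and the noise $\mathbf{n}$ have independent standard complex Gaussian entries. The positive definite matrix $\bA$ contains the receive correlation and the signal to noise ratio. With $\bW=\bH^{*}\bA\bH$, the ergodic mutual information and the minimum mean square error (MMSE) are
$$
\E\big[\Tr\log(\bI+\bW)\big]\qquad\text{and}\qquad\E\big[\Tr(\bI+\bW)^{-1}\big],
$$
see \cite{Tel,TV}. Both have the form
\begin{equation}\label{goal}
\E\big[\Tr f(\bW)\big].
\end{equation}
The same average makes sense for real and for quaternion entries. The real, complex and quaternion models are the cases $\beta=1,2,4$ of the $\beta$--Wishart ensemble, which exists for every Dyson index $\beta>0$ \cite{For13,DEKV}.

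\vspace{0.1cm}
\noindent Tucci and Vega \cite[Theorem 3.2]{TucciVega} evaluated (\ref{goal}) for $\beta=2$, $n=N$ and $\bA$ with distinct eigenvalues $d_i$. Their function $f$ is continuous and square integrable against every decaying exponential. The answer is a finite combination of the integrals $\int_0^\infty e^{-t}t^kf(td_i)\,dt$, and the proof expands $\Tr\bW^m$ in Schur polynomials of hook shape.

\vspace{0.1cm}
\noindent The complex case is well understood by other methods too. The eigenvalues form a determinantal process \cite{BBP}, and Simon and Moustakas \cite{SM} found the mean density with correlation on both sides. In the real case Recher, Kieburg, Guhr and Zirnbauer \cite{RKGZ} used supersymmetry to write the density as a twofold integral. Waltner, Wirtz and Guhr \cite{WWG} treated the real doubly correlated model with four integrals. These supermatrix methods (see also \cite{LSZ}) are tied to $\beta=1,2,4$. For general $\beta$ the joint law is known in terms of a hypergeometric function of two matrix arguments \cite{For13,DEKV}, and the mean density requires integrating it over all the eigenvalues but one. For $\bA=\bI$ and even $\beta$ the density is a $\beta$--fold integral \cite{For94,For25}. Also for $\bA=\bI$, averages of ratios of characteristic polynomials are known as series in super--Jack polynomials \cite{DL}. Outside the classical indices, we know of no earlier formula for a general covariance in which the number of integrations is independent of the size of the matrix.

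\vspace{0.1cm}
\noindent We give such a formula for every rational $\beta$, and we determine how many integrations each $\beta$ needs. Let $\beta/2=p/q$ in lowest terms, and put $q=\infty$ when $\beta$ is irrational. The following results hold for all $n$ and $N$ and every positive definite $\bA$.
\begin{itemize}
\item For every $\beta>0$ the mean eigenvalue density is an absolutely convergent $N$--fold integral of an elementary function. If $q\leq N$ it is also a $(p+q)$--fold one, in which only $q$ integrations do not reduce to finite sums. This gives (\ref{goal}) for every integrable $f$ (Theorem \ref{main}).
\item For even $\beta$ the average (\ref{goal}) is a finite sum of one dimensional integrals (Corollary \ref{even}). The case $\beta=2$ contains the theorem of \cite{TucciVega}, and $\beta=4$ gives a closed form for quaternion matrices.
\item Consider formulas that hold for all $\bA$ and whose integrand is multiplicative over the eigenvalues of $\bA$, in the sense of (\ref{rep}). The least number of variables in such a formula is $\min\{N,q\}$ (Theorem \ref{optimal}). Hence, within this class and for $N\geq2$, one variable suffices only for even $\beta$, and real matrices need two.
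\end{itemize}

\vspace{0.1cm}
\noindent Several ingredients come from earlier work. The $N$--fold formula is the easier half of Theorem \ref{main}. It is the derivative of an analytically continued duality of the type found by Kaneko \cite{Kan} and Desrosiers \cite{Des}. The idea that a rational coupling $p/q$ confines Jack expansions to $q$ rows and $p$ columns, and so leads to $p+q$ integrations, comes from work on the Calogero--Sutherland model and the circular ensembles \cite{Ha,LPS,Oko}. Our interaction between two families of variables is that of Dotsenko and Fateev \cite{DF}, which is also the orthogonality weight of the super--Jack polynomials \cite{AHL}. Differentiating such integrals with respect to the coupling at a rational point has a precedent in conformal field theory \cite{TW}.

\vspace{0.1cm}
\noindent Section \ref{sec_prelim} collects the facts on Jack polynomials that we use. Section \ref{sec_main} contains the main theorem, its applications, a two dimensional example and the optimality theorem.

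\section{Jack Polynomials Preliminaries}\label{sec_prelim}

\noindent Throughout, $\theta=\beta/2$. Let $\Sym=\C[\pp_1,\pp_2,\ldots]$ be the algebra of symmetric functions, where $\pp_m$ is the $m$--th power sum. A symmetric function of a matrix is evaluated at its eigenvalues. For a box $s$ in the Young diagram of a partition $\lambda$, let $a(s)$ and $l(s)$ be the numbers of boxes to its right and below it. Put
$$
h_\lambda=\prod_{s\in\lambda}\big(a(s)+\theta l(s)+\theta\big),\qquad
h'_\lambda=\prod_{s\in\lambda}\big(a(s)+\theta l(s)+1\big),
$$
$$
[b]_\lambda=\prod_{(i,j)\in\lambda}\big(b+j-1-\theta(i-1)\big),\qquad (b)_m=b(b+1)\cdots(b+m-1).
$$
We write $P_\lambda$ for the monic Jack polynomial with Macdonald's parameter $\alpha=1/\theta$, and $Q_\lambda=(h_\lambda/h'_\lambda)P_\lambda$. The $P_\lambda$ form a homogeneous basis of $\Sym$ that depends continuously on $\theta$. For $\theta=1$ they are the Schur polynomials. In $M$ variables, $P_\lambda$ vanishes exactly when $\lambda$ has more than $M$ rows, and otherwise $x_1\cdots x_MP_\lambda=P_{\lambda+(1^M)}$. These facts, and those used up to the end of Lemma \ref{rect}, are in \cite[Chapter VI, \S\S4--7 and \S10]{Mac}.

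\vspace{0.1cm}
\noindent The Cauchy identity and the binomial formula are
\begin{gather}
\exp\Big(\theta\sum_{m\geq1}\frac{\pp_m(x)\,\pp_m(\bA)}{m}\Big)=\sum_\lambda P_\lambda(x)Q_\lambda(\bA),\label{cauchy}\\
\det(\bI-\mathbf{X})^{-\varepsilon}=\sum_\lambda\frac{[\varepsilon]_\lambda}{h'_\lambda}P_\lambda(\mathbf{X}).\label{binom}
\end{gather}
Moreover $P_\lambda(\bI_M)=[M\theta]_\lambda/h_\lambda$. Given $x=(x_1,\ldots,x_q)$, $y=(y_1,\ldots,y_p)$ and $F\in\Sym$, we denote by $F[x;y]$ the image of $F$ under the homomorphism
$$
\pp_m\longmapsto\sum_{k=1}^qx_k^m-\frac1\theta\sum_{j=1}^py_j^m .
$$

\begin{lemma}\label{rect}
Let $p\geq1$ and $N\geq q\geq1$, and consider the rectangles $\kappa=(p^N)$ and $\nu=(p^{N-q})$. The part of $P_\kappa[x;y]$ of lowest total degree in $y$ is
$$
(-1)^{p(N-q)}\,\frac{h'_\nu}{h_\nu}\,\prod_{k=1}^qx_k^p\prod_{j=1}^py_j^{N-q}.
$$
\end{lemma}

\begin{proof}
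A tilde marks Jack polynomials with $\theta$ replaced by $1/\theta$, and a prime on a partition denotes conjugation. The branching rule and Macdonald's duality give
$$
P_\kappa[x;y]=\sum_{\mu\subset\kappa}(-1)^{|\kappa|-|\mu|}P_\mu(x)\,\widetilde Q_{\kappa'/\mu'}(y).
$$
Only $\mu$ with at most $q$ rows contribute, and the unique largest one is $\mu=(p^q)$. By definition, the coefficient of $\widetilde Q_\sigma$ in $\widetilde Q_{\kappa'/\mu'}$ is the coefficient of $\widetilde P_{\kappa'}$ in $\widetilde P_{\mu'}\widetilde P_\sigma$. In $p$ variables this product equals $\widetilde P_{\sigma+(q^p)}$. Hence $\widetilde Q_{\kappa'/\mu'}(y)=\widetilde Q_{\nu'}(y)=(h'_\nu/h_\nu)\prod_jy_j^{N-q}$.
\end{proof}

\noindent We need three known results on averages of Jack polynomials. For $b>(M-1)\theta$, the Laguerre ensemble with $M$ points and parameter $b$ is the law on $(0,\infty)^M$ with density proportional to $\prod_kt_k^{b-(M-1)\theta-1}e^{-t_k}\prod_{k<l}|t_k-t_l|^{2\theta}$. By Selberg's integral, the total mass of this function is
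\begin{equation}\label{selberg}
\prod_{k=1}^{M}\frac{\Gamma(b-(k-1)\theta)\,\Gamma(1+k\theta)}{\Gamma(1+\theta)}.
\end{equation}
The first result is Kadell's formula \cite{Kad}, \cite[Chapter 12]{ForBook}. In the Laguerre ensemble,
\begin{equation}\label{kadell}
\E[P_\lambda(t)]=\frac{[b]_\lambda[M\theta]_\lambda}{h_\lambda}.
\end{equation}
The second concerns the multivariate Laguerre polynomials \cite[Section 4]{BF97}. For partitions with at most $M$ rows there are constants $k_{\lambda\mu}$ and $n_\lambda>0$, independent of $b$ and with $k_{\lambda\lambda}=1$, such that in the same ensemble
\begin{equation}\label{lag}
\cL^b_\lambda=\sum_{\mu\subset\lambda}k_{\lambda\mu}\frac{[b]_\lambda}{[b]_\mu}P_\mu
\qquad\text{satisfy}\qquad
\E\big[\cL^b_\lambda\cL^b_\mu\big]=\delta_{\lambda\mu}\,n_\lambda\,[b]_\lambda .
\end{equation}
The third is due to Okounkov and Olshanski \cite{OO}, and we use it in the form of \cite[Corollary 1]{DEKV}. Let $x\in\R^M$. Let $v$ be a random unit vector whose squared coordinates have the Dirichlet$(\theta,\ldots,\theta)$ law, and let $x'\in\R^{M-1}$ be the spectrum of the compression of $\mathrm{diag}(x)$ to $v^\perp$. If $\lambda$ has fewer than $M$ rows, then
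\begin{equation}\label{corner}
\E[P_\lambda(x')]=\frac{[(M-1)\theta]_\lambda}{[M\theta]_\lambda}P_\lambda(x).
\end{equation}

\section{Averages over Gaussian $\beta$--Ensembles}\label{sec_main}

\noindent Let $\bA$ be an $n\times n$ positive definite matrix with eigenvalues $d_1,\ldots,d_n$, not necessarily distinct, and let $N\geq1$. We describe the ensemble by its Jack moments, which treats $n\leq N$ and $n>N$ together. The construction by repeated compression used below is known, see \cite{AN}. We include the short proof because we need the properties listed.

\begin{lemma}\label{ensemble}
For every $\theta>0$ there is a unique law of $\bW=\mathrm{diag}(w_1,\ldots,w_N)$, with $w_1\geq\cdots\geq w_N\geq0$, such that
\begin{equation}\label{moments}
\E[P_\lambda(\bW)]=\theta^{-|\lambda|}[N\theta]_\lambda P_\lambda(\bA)\qquad\text{for all }\lambda .
\end{equation}
This law is weakly continuous in $\theta$, and $\Tr\bW$ has a finite exponential moment. Almost surely $\bW$ has rank $\min\{n,N\}$. For $\beta=1,2,4$ the $w_j$ are distributed as the eigenvalues of $\bH^*\bA\bH$, where $\bH$ is $n\times N$ with independent standard real, complex or quaternion Gaussian entries, $\E|H_{ij}|^2=1$.
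\end{lemma}

\begin{proof}
The top coefficient in $\varepsilon$ of each homogeneous part of (\ref{binom}) gives $\pp_1^m=m!\sum_{|\lambda|=m}P_\lambda/h'_\lambda$. Thus (\ref{moments}) forces $\E[e^{t\Tr\bW}]=\det(\bI-t\bA/\theta)^{-N\theta}$ for small $t>0$. The law is therefore determined by its symmetric moments, and the method of moments gives continuity in $\theta$.

For existence, start from $(Md_1,\ldots,Md_n,0,\ldots,0)\in\R^M$ and apply $M-N$ independent compressions as in (\ref{corner}). For $\lambda$ with at most $N$ rows, the resulting vector has Jack moment $M^{|\lambda|}[N\theta]_\lambda P_\lambda(\bA)/[M\theta]_\lambda$. This tends to (\ref{moments}) as $M\to\infty$, so the laws converge to a solution. For $\beta=1,2,4$ the compressed vector is the spectrum of $M\mathbf{U}^*\bA\mathbf{U}$, where $\mathbf{U}$ is an $n\times N$ block of a Haar orthogonal, unitary or symplectic matrix of size $M$. In these cases $\sqrt M\,\mathbf{U}\to\bH$ in law.

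For a fixed $v$, compression is homogeneous and preserves the coordinatewise order of sorted vectors. Hence each $w_j$ lies stochastically between $\min_id_i$ and $\max_id_i$ times its counterpart for $\bA=\bI_n$. For $\bA=\bI_n$, uniqueness and (\ref{kadell}) show that $\theta\bW$ is the Laguerre ensemble with $\min\{n,N\}$ points and parameter $\theta\max\{n,N\}$, padded with zeros. This gives the rank.
\end{proof}

\noindent We call $\bW$ the $\beta$--Wishart matrix. For $N\geq n$, the Laplace transform formula for Jack polynomials \cite{BF98} shows that the ensemble of \cite{DEKV}, divided by $\beta$, satisfies (\ref{moments}). The two definitions therefore agree.

\vspace{0.1cm}
\noindent Next we fix the contours. For $r\neq0$ with $|\arg r|<\pi$, let $\cH_r$ and $\cC_r$ be the parabola and the circle
$$
\cH_r:\ x=r(1+iu)^2,\quad u\in\R,\qquad\qquad\cC_r:\ y=\tfrac12re^{i\phi},\quad0\leq\phi\leq2\pi,
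$$
oriented by increasing parameter. Note that $|y|<|x|$. On $\cH_r$ we take $\log x=\log r+2\log(1+iu)$. We write $d^*x=\prod_kdx_k/(2\pi ix_k)$, and similarly for $y$. Put
$$
\pr{x}{y}=2-\frac xy-\frac yx=-\frac xy\Big(1-\frac yx\Big)^2 .
$$
For two points of $\cC_r$ this number is nonnegative. For two points of $\cH_r$ with parameters $u\neq v$ it equals
\begin{equation}\label{pair}
(u-v)^2\Big(\frac1{1+iu}+\frac1{1+iv}\Big)^2 .
\end{equation}
The last bracket has positive real part, so (\ref{pair}) is not in $(-\infty,0]$. Using principal branches, we may thus define a continuous function on $\cH_r^q\times\cC_r^p$ by
$$
V(x,y)=\frac{\prod_{k<l}\pr{x_k}{x_l}^{\theta}\;\prod_{i<j}\pr{y_i}{y_j}^{1/\theta}}{\prod_{k,j}\pr{x_k}{y_j}} .
$$
When $p=0$ we write $V(x)$. The next lemma extends Kadell's formula to this weight. It takes over the role that the hook expansion has in \cite{TucciVega}.

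\begin{lemma}\label{loop}
Let $\theta>0$ be arbitrary, let $q\geq1$ and $p\geq0$ be integers, and let $\Re\rho>0$. Let $c\in\C$, and assume that $c/\theta\in\Z$ if $p\geq1$. For $F\in\Sym$ put
$$
L(F)=\int_{\cH_\rho^q}\oint_{\cC_\rho^p}F[x;y]\;\omega\;d^*y\,d^*x,\qquad
\omega=V(x,y)\prod_{k=1}^qx_k^ce^{x_k}\prod_{j=1}^py_j^{-c/\theta}e^{-y_j/\theta}.
$$
Then $L$ does not depend on $\rho$, and
\begin{equation}\label{superkadell}
L(P_\lambda)=(-1)^{|\lambda|}\,\frac{[c]_\lambda\,[q\theta-p]_\lambda}{h_\lambda}\,L(1).
\end{equation}
\end{lemma}

\begin{proof}
The integrals converge because $e^x$ has Gaussian decay in $u$. List the variables as $\zeta_1,\ldots,\zeta_{p+q}$. Give each $x$ the charge $e_\alpha=1$ and each $y$ the charge $e_\alpha=-1/\theta$. Then
$$
\pp_m[x;y]=\sum_\alpha e_\alpha\zeta_\alpha^m,\qquad
\omega=\prod_\alpha\big(\zeta_\alpha^c\exp\zeta_\alpha\big)^{e_\alpha}\prod_{\alpha<\gamma}\pr{\zeta_\alpha}{\zeta_\gamma}^{\theta e_\alpha e_\gamma}.
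$$
Let $\pp_0$ denote the scalar $\sum_\alpha e_\alpha=q-p/\theta$. With $D_\alpha=\zeta_\alpha\,\partial/\partial\zeta_\alpha$ we have
$$
D_\alpha\log\omega=e_\alpha(c+\zeta_\alpha)+\theta\sum_{\gamma\neq\alpha}e_\alpha e_\gamma\frac{\zeta_\alpha+\zeta_\gamma}{\zeta_\alpha-\zeta_\gamma}.
$$
Fix $m\geq0$. The function $\zeta_\alpha^mF[x;y]\,\omega$ is absolutely continuous in the real parameter of $\zeta_\alpha$, because the two contours are disjoint and the exponents $\theta$ and $1/\theta$ are positive. It is periodic on the circle and decays on the parabola. So $\sum_\alpha D_\alpha(\zeta_\alpha^mF[x;y]\,\omega)$ integrates to zero.

To expand this sum we use
\begin{align*}
\sum_{\alpha<\gamma}e_\alpha e_\gamma(\zeta_\alpha^m-\zeta_\gamma^m)\frac{\zeta_\alpha+\zeta_\gamma}{\zeta_\alpha-\zeta_\gamma}
&=\sum_{\alpha\neq\gamma}e_\alpha e_\gamma\sum_{i=0}^{m-1}\zeta_\alpha^i\zeta_\gamma^{m-i}\\
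&=\sum_{i=0}^{m-1}(\pp_i\pp_{m-i})[x;y]-m\sum_\alpha e_\alpha^2\zeta_\alpha^m,
\end{align*}
together with the identity $1-\theta e_\alpha^2=(1-\theta)e_\alpha$, which holds for both charges. Let $\mathcal{D}_m$ be the derivation of $\Sym$ with $\mathcal{D}_m\pp_k=k\pp_{k+m}$. We obtain the loop equations
\begin{equation}\label{loopeq}
L\Big(\pp_{m+1}F+\mathcal{D}_mF+\big(c+(1-\theta)m\big)\pp_mF+\theta\sum_{i=0}^{m-1}\pp_i\pp_{m-i}F\Big)=0 .
\end{equation}
For homogeneous $F$, all the terms after the first have smaller degree than the first. By induction on the degree, $L(P_\lambda)=U_\lambda(c,\pp_0)L(1)$, where $U_\lambda$ is a polynomial in two variables that depends only on $\lambda$ and $\theta$.

Now take $p=0$, $q=M$ and real $c>(M-1)\theta+1$. Replace the contour by the negative real axis and $\omega$ by its absolute value. The logarithmic derivatives are unchanged and there are no boundary terms, so (\ref{loopeq}) still holds. In the variables $t_k=-x_k$ this weight is the Laguerre ensemble. Thus (\ref{kadell}) gives
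$$
U_\lambda(c,M)=(-1)^{|\lambda|}[c]_\lambda[M\theta]_\lambda/h_\lambda .
$$
These values determine the polynomial $U_\lambda$, and (\ref{superkadell}) follows.

Finally, $V$ does not depend on $\rho$ when it is written in the parameters $u$ and $\phi$. Hence $\rho\,\partial_\rho L(1)=L(\pp_1+c\pp_0)$, which vanishes by (\ref{loopeq}) with $m=0$ and $F=1$.
\end{proof}

\noindent It remains to compute $L(1)$. For $p\geq1$ and $N\geq q\geq1$ define the meromorphic function
\begin{equation}\label{Zdef}
Z(\theta)=\frac{(-1)^{p(N-q)}\,q!\;\Gamma(1+p/\theta)}{\Gamma(\theta)^q\,\Gamma(1+1/\theta)^p\prod_{l=1}^{N-q}(l\theta)_p}\;
\prod_{k=1}^q\frac{\Gamma(k\theta-p)}{\Gamma(1-(N-q+k)\theta)} .
\end{equation}

\begin{lemma}\label{const}
{\rm(i)} If $p=0$, then for all $c\in\C$
$$
L(1)=S_q(c):=\prod_{k=1}^q\frac{\Gamma(1+k\theta)}{\Gamma(1+\theta)\,\Gamma(1-c+(k-1)\theta)} .
$$
{\rm(ii)} If $p\geq1$, $N\geq q$ and $c=N\theta$, then $L(1)=Z(\theta)$ for all $\theta>0$, the singularities of $Z$ there being removable. If $p$ and $q$ are coprime, then at $\theta=p/q$
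\begin{equation}\label{Zval}
Z(\theta)=(-1)^{p+q-1}\Big\lfloor\frac Nq\Big\rfloor\frac{p!\,q!}{\Gamma(1+\theta)^q\,\Gamma(1+1/\theta)^p}\neq0 .
\end{equation}
\end{lemma}

\begin{proof}
(i) Both sides are entire in $c$, so we may assume that $c$ is real and $c\geq(q-1)\theta+1$. Take $\rho=\tau^2$, rescale the parameter so that $x_k=(\tau+iu_k)^2$, and let $\tau\downarrow0$. The integrand is dominated by a polynomial times $\exp(-\sum u_k^2)$.

Put $t_k=u_k^2$. In the limit $\arg x_k\to\pi\,\mathrm{sgn}\,u_k$, and $dx_k/(2\pi ix_k)$ becomes $\mathrm{sgn}(u_k)\,dt_k/(2\pi it_k)$. By (\ref{pair}), $\arg\pr{x_k}{x_l}\to-\pi\,\mathrm{sgn}\,u_l$ when $|u_l|<|u_k|$. On the region $|u_1|>\cdots>|u_q|$ the limiting phase of $\omega$ is therefore
$$
\exp\Big(i\pi\sum_k(c-(k-1)\theta)\,\mathrm{sgn}\,u_k\Big).
$$
Summing over the signs and the orderings gives $\prod_k\pi^{-1}\sin\pi(c-(k-1)\theta)$ times (\ref{selberg}), with $M=q$ and $b=c$. The reflection formula turns this into $S_q(c)$.

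(ii) Since $L(1)$ is continuous in $\theta$, it suffices to prove $L(1)=Z(\theta)$ for irrational $\theta$. We compute $L(P_\kappa)$ for $\kappa=(p^N)$ in two ways. We have
\begin{equation}\label{expand}
\omega=(-1)^{pq}\,V(x)\prod_kx_k^{N\theta-p}e^{x_k}\prod_{i<j}\pr{y_i}{y_j}^{1/\theta}\prod_jy_j^{q-N}\cdot
\prod_je^{-y_j/\theta}\prod_{k,j}\Big(1-\frac{y_j}{x_k}\Big)^{-2}.
\end{equation}
Multiply the last two products by $P_\kappa[x;y]$ and expand in powers of $y$. The factor $\prod\pr{y_i}{y_j}^{1/\theta}$ is invariant under a common rotation of the $y_j$, so only the terms of total degree $p(N-q)$ survive the integration. These are exactly the terms given by Lemma \ref{rect}. Dyson's integral \cite[Chapter 4]{ForBook} is
$$
Y(\theta):=\oint\prod_{i<j}\pr{y_i}{y_j}^{1/\theta}\,d^*y=\frac{\Gamma(1+p/\theta)}{\Gamma(1+1/\theta)^p}.
$$
Hence
$$
L(P_\kappa)=(-1)^{pN}\,\frac{h'_\nu}{h_\nu}\,Y(\theta)\,S_q(N\theta).
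$$
On the other hand, $[N\theta]_\kappa/h_\kappa=P_\kappa(\bI_N)=1$, so (\ref{superkadell}) gives $L(P_\kappa)=(-1)^{pN}[q\theta-p]_\kappa L(1)$. Reading the rectangles row by row, we find
$$
h_\nu=\prod_{l=1}^{N-q}(l\theta)_p,\qquad h'_\nu=\prod_{l=0}^{N-q-1}(1+l\theta)_p,\qquad
[q\theta-p]_\kappa=(-1)^{p(N-q)}h'_\nu\prod_{k=1}^q(k\theta-p)_p .
$$
Since $\Gamma(1+k\theta)/(k\theta-p)_p=k\theta\,\Gamma(k\theta-p)$, we obtain $L(1)=Z(\theta)$.

For (\ref{Zval}), put $\theta=p/q+\eta$ and let $\eta\to0$. For $N-q<j\leq N$ write $1/\Gamma(1-j\theta)=\Gamma(j\theta)\sin(\pi j\theta)/\pi$. In the limit $(l\theta)_p=\Gamma((l+q)\theta)/\Gamma(l\theta)$, so $\prod_j\Gamma(j\theta)/\prod_l(l\theta)_p$ telescopes to $\prod_{k=1}^q\Gamma(k\theta)$. Pairing $\Gamma(k\theta)$ with $\Gamma((q-k)\theta-p)$ gives
$$
\prod_{k=1}^q\Gamma(k\theta)\Gamma(k\theta-p)\sim\frac{(p-1)!}{q\eta}\prod_{k=1}^{q-1}\frac{-\pi}{k\theta\sin\pi k\theta}.
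$$
The integers $j$ run once through the residues modulo $q$. The multiple of $q$ among them is $q\lfloor N/q\rfloor$, and $\sum_j\lfloor j/q\rfloor=N-q+1$. Therefore
$$
\prod_{j=N-q+1}^N\frac{\sin\pi j\theta}{\pi}\sim(-1)^{p(N-q+1)}\,q\Big\lfloor\frac Nq\Big\rfloor\eta\prod_{k=1}^{q-1}\frac{\sin\pi k\theta}{\pi}.
$$
Substituting these in (\ref{Zdef}), with $\Gamma(1+p/\theta)\to q!$, gives (\ref{Zval}).
\end{proof}

\noindent The covariance enters our formula only through the polynomial
$$
\chi(x)=\det(\bI_n-x\bA).
$$
We call $r\neq0$ \emph{admissible} if $|\arg r|<\pi$ and $|r|\,\norm{\bA}<\cos^2(\frac12\arg r)$. For such $r$ and $0<d\leq\norm{\bA}$, the distances from $\pm1$ to the line $\sqrt{dr}\,(1+i\R)$ are $\cos(\frac12\arg r)\mp\sqrt{d|r|}$. Multiplying them, we get
\begin{equation}\label{away}
|1-d\,x|\geq\cos^2(\tfrac12\arg r)-|r|\,\norm{\bA}>0\qquad(x\in\cH_r).
\end{equation}
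In particular $\cH_r$ avoids the ray $[1/\norm{\bA},\infty)$, and we define $\log\chi(x)=\sum_i\log(1-d_ix)$ with principal branches. As usual, $\psi=\Gamma'/\Gamma$.

\begin{theorem}\label{main}
Let $\beta=2\theta>0$, let $\bA$ be an $n\times n$ positive definite matrix, and let $\bW$ be the $N\times N$ $\beta$--Wishart matrix with covariance $\bA$. For admissible $r$ and $\Re(zr)>0$, define $\Psi_r(z)$ in either of the following ways.

\vspace{0.1cm}
\noindent{\rm(a)} For any $\beta>0$,
\begin{multline}\label{psia}
\Psi_r(z)=\sum_{k=0}^{N-1}\psi(1+k\theta)-N\log\theta\\
-\frac{\Gamma(1+\theta)^N}{\Gamma(1+N\theta)}\int_{\cH_r^N}\Big(\sum_{k=1}^N\log x_k\Big)\prod_{k=1}^N\frac{e^{\theta zx_k}}{\chi(x_k)^\theta}\;V(x)\,d^*x .
\end{multline}

\noindent{\rm(b)} If $\theta=p/q$ in lowest terms and $N\geq q$,
\begin{equation}\label{psib}
\Psi_r(z)=\frac{Z'(\theta)}{qZ(\theta)}-N\log\theta
+K\int_{\cH_r^q}\oint_{\cC_r^p}\Lambda(x,y)\,\frac{\prod_{k=1}^qg(x_k)^\theta}{\prod_{j=1}^pg(y_j)}\;V(x,y)\,d^*y\,d^*x,
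\end{equation}
where
$$
g(x)=\frac{x^Ne^{zx}}{\chi(x)},\qquad
K=\frac{(-1)^{p+q}\,\Gamma(1+\theta)^q\,\Gamma(1+1/\theta)^p}{q\,\lfloor N/q\rfloor\,p!\,q!},
$$
$$
\Lambda(x,y)=\sum_k\log g(x_k)+\sum_{k<l}\log\pr{x_k}{x_l}-\frac1{\theta^2}\sum_{i<j}\log\pr{y_i}{y_j},
$$
and $\log g(x)=N\log x+zx-\log\chi(x)$ on $\cH_r$.

\vspace{0.1cm}
\noindent In both cases the integral converges absolutely and is holomorphic in $z$, and
\begin{equation}\label{logdet}
\E\big[\Tr\log(z\bI+\bW)\big]=\Psi_r(z)\qquad\text{if }\ |\arg z|<\pi\ \text{ and }\ |\arg z+\arg r|<\frac\pi2 .
\end{equation}
Take $r=e^{-2\pi i/3}/(5\norm{\bA})$. Then for every Borel function $f$ on $[0,\infty)$ that is nonnegative or satisfies $\E[\Tr|f|(\bW)]<\infty$,
\begin{equation}\label{trf}
\E\big[\Tr f(\bW)\big]=(N-n)_+\,f(0)-\frac1\pi\int_0^\infty f(s)\,\Im\Psi_r'(-s)\,ds .
\end{equation}
\end{theorem}

\begin{proof}
By (\ref{away}), all the integrands are bounded by a polynomial in $u$ times $\prod_k|e^{\theta zx_k}|$, locally uniformly in the parameters. The logarithms cause no trouble, because $\log\pr{\cdot}{\cdot}$ always comes with a positive power of $\pr{\cdot}{\cdot}$. This gives convergence and holomorphy, and it justifies the differentiations under the integral sign below.

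\vspace{0.1cm}
\noindent\emph{Step 1: powers of the determinant.} In this step $\theta>0$ is arbitrary. Let $p$, $q$, $c$ be as in Lemma \ref{loop}. Assume that one of the numbers $c$ and $q\theta-p$ equals $N\theta$, and that the other is a real number $\varepsilon$. We claim that, for $z$ as in (\ref{logdet}),
\begin{multline}\label{dual}
\int_{\cH_r^q}\oint_{\cC_r^p}\prod_k\frac{x_k^ce^{\theta zx_k}}{\chi(x_k)^\theta}\prod_j\frac{\chi(y_j)}{y_j^{c/\theta}e^{zy_j}}\;V(x,y)\,d^*y\,d^*x\\
=\theta^{-N\varepsilon}L(1)\;\E\big[\det(z\bI+\bW)^{-\varepsilon}\big].
\end{multline}
Powers of a determinant are taken eigenvalue by eigenvalue, with principal branches.

Put $\rho=\theta zr$, so that $|\arg\rho|<\pi/2$, and keep $\rho$ fixed. Consider
$$
F_1(t)=\int_{\cH_\rho^q}\oint_{\cC_\rho^p}\frac{\prod_j\chi(ty_j)}{\prod_k\chi(tx_k)^\theta}\;\omega\,d^*y\,d^*x,\qquad
F_2(t)=L(1)\,\E\big[\det(\bI+\theta t\bW)^{-\varepsilon}\big].
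$$
By (\ref{away}), both functions are holomorphic on the connected open set
$$
\Omega=\Big\{t\neq0:\ |\arg t|<\pi,\ \ |\arg t+\arg\rho|<\pi,\ \ |t\rho|\,\norm{\bA}<\cos^2\frac{\arg t+\arg\rho}2\Big\}.
$$
This set contains $1/(\theta z)$. For small $t_0$ it also contains the sector
$$
S=\big\{0<|t|\leq t_0,\ \ |\arg t+\tfrac12\arg\rho|\leq2\pi/3\big\},
$$
whose opening exceeds $\pi$.

On $S\cup\{0\}$ the factors $1-d_itx_k$ and $1+\theta tw_j$ are uniformly bounded away from zero. Let $R$ stand for $1+\sum_k|x_k|$ in the case of $F_1$, and for $1+\Tr\bW$ in the case of $F_2$. Apply Cauchy's estimate on a disc around $t$ whose radius is a small constant divided by $R$. It bounds the $m$--th derivative of the $t$--dependent factor in each integrand by $C^{m+1}m!\,R^{m+C}$. The function $R$ has a finite exponential moment with respect to $|\omega\,d^*y\,d^*x|$ and to the law of $\bW$, respectively. Hence, with a new constant $C$,
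\begin{equation}\label{gevrey}
|F_1^{(m)}(t)|+|F_2^{(m)}(t)|\leq C^{m+1}(m!)^2\qquad(t\in S,\ m\geq0),
\end{equation}
and the derivatives at $t=0$ may be computed under the integral sign.

We compute these derivatives from (\ref{cauchy}) and (\ref{superkadell}) for $F_1$, and from (\ref{binom}) and (\ref{moments}) for $F_2$. Both functions have the same formal Taylor series,
$$
L(1)\sum_\lambda(-t)^{|\lambda|}\frac{[\varepsilon]_\lambda[N\theta]_\lambda}{h_\lambda}\,Q_\lambda(\bA).
$$
Taylor's formula along rays and (\ref{gevrey}) now give $|F_1(t)-F_2(t)|\leq C^{m+1}m!\,|t|^m$ on $S$, for every $m$. By Watson's uniqueness theorem \cite[Chapter VIII]{Hardy}, a holomorphic function with these bounds on a sector of opening greater than $\pi$ is zero. So $F_1=F_2$ on $S$, and hence on $\Omega$.

Take $t=1/(\theta z)$ and substitute $(\theta zx,\theta zy)$ for $(x,y)$. Since $c(q-p/\theta)=N\varepsilon$, the value $F_1(t)$ is $(\theta z)^{N\varepsilon}$ times the left side of (\ref{dual}). Also $F_2(t)=z^{N\varepsilon}L(1)\,\E[\det(z\bI+\bW)^{-\varepsilon}]$. This proves (\ref{dual}).

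\vspace{0.1cm}
\noindent\emph{Step 2: the logarithm.} For (a), apply (\ref{dual}) with $p=0$, $q=N$ and $c=\varepsilon$, and differentiate at $\varepsilon=0$. By Lemma \ref{const} we have $L(1)=S_N(\varepsilon)$, and
$$
S_N(0)=\frac{\Gamma(1+N\theta)}{\Gamma(1+\theta)^N},\qquad\frac{S_N'(0)}{S_N(0)}=\sum_{k=0}^{N-1}\psi(1+k\theta).
$$
This gives (\ref{logdet}).

For (b), keep $p$, $q$, $N$ fixed and let $\theta$ vary near $\theta_0=p/q$. Apply (\ref{dual}) with $c=N\theta$ and $\varepsilon=q\theta-p=q(\theta-\theta_0)$. Its left side is
\begin{equation}\label{Idef}
I(\theta,z)=\int_{\cH_r^q}\oint_{\cC_r^p}\frac{\prod_kg(x_k)^\theta}{\prod_jg(y_j)}\,V(x,y)\,d^*y\,d^*x .
\end{equation}
With $X=\Tr\log(z\bI+\bW)$, the identity reads
\begin{equation}\label{neartheta}
\theta^{N\varepsilon}\,\frac{I(\theta,z)}{Z(\theta)}=\E_\theta\big[e^{-\varepsilon X}\big].
\end{equation}
The function $X$ is continuous in $\bW$, and $|X|\leq C+N\log(1+\Tr\bW)$. The moments of $\Tr\bW$ are locally bounded in $\theta$, and the law of $\bW$ is weakly continuous in $\theta$. Hence the right side of (\ref{neartheta}) is
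$$
1-\varepsilon\,\E_\theta[X]+O(\varepsilon^2)=1-\varepsilon\,\E_{\theta_0}[X]+o(\varepsilon).
$$
In particular $I=Z$ at $\theta_0$, and differentiating (\ref{neartheta}) there gives
$$
qN\log\theta+\frac{\partial_\theta I}{Z}-\frac{Z'}{Z}=-q\,\E[X].
$$
The logarithmic derivative in $\theta$ of the integrand in (\ref{Idef}) is $\Lambda$. Also $-1/(qZ)=K$ by (\ref{Zval}). This proves (\ref{logdet}) in case (b).

\vspace{0.1cm}
\noindent\emph{Step 3: general $f$.} Let $\mu=\E[\sum_j\delta_{w_j}]$. The number $r=e^{-2\pi i/3}/(5\norm{\bA})$ is admissible, and the half plane $\Re(zr)>0$ contains the negative real axis. For $s>0$, let $z\to-s$ from the upper half plane in (\ref{logdet}). By bounded convergence,
$$
\frac1\pi\Im\Psi_r(-s)=\mu([0,s))+\frac12\mu(\{s\}).
$$
The left side is real analytic in $s$. So $\mu$ has no atoms in $(0,\infty)$, and there it has the density $-\pi^{-1}\Im\Psi_r'(-s)$. By Lemma \ref{ensemble}, $\mu(\{0\})=(N-n)_+$. Integrating $f$ against $\mu$ gives (\ref{trf}).
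\end{proof}

\begin{obs}\label{finite}
The additive constants in (\ref{psia}) and (\ref{psib}) do not enter (\ref{trf}). In case (b), $\Psi_r'$ is $K$ times the integral in (\ref{psib}) with $\Lambda$ replaced by
$$
\sum_kx_k+\Lambda\cdot\Big(\theta\sum_kx_k-\sum_jy_j\Big).
$$
As in (\ref{expand}), the circle integrals only see the finitely many monomials of degree $p(N-q)$ in $y$. They produce polynomials in $z$, in the $1/x_k$ and in the coefficients of $\chi$. Thus only $q$ true integrations remain, however large $n$ and $N$ are. When $N<q$, formula (a) already has fewer.
\end{obs}

\noindent The two quantities of the introduction do not need the integration in $s$.

\begin{cor}
Let $r=1/(2\norm{\bA})$, and let $\Psi_r$ be as in Theorem \ref{main}. Then
$$
\E\big[\Tr\log(\bI+\bW)\big]=\Psi_r(1),\qquad\E\big[\Tr(\bI+\bW)^{-1}\big]=\Psi_r'(1).
$$
\end{cor}

\begin{proof}
Identity (\ref{logdet}) holds in a neighborhood of $z=1$, and both sides are holomorphic there.
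\end{proof}

\noindent For even $\beta=2p$ the remaining contour integral can be done by residues. Define polynomials $\tau_m(x,s)$ by
$$
\sum_{m\geq0}\tau_m(x,s)\,v^m=\frac{e^{sxv}\,\chi(xv)}{(1-v)^2},
$$
and put
$$
T(x,s)=\sum_{m_1+\cdots+m_p=p(N-1)}\gamma(m_1,\ldots,m_p)\prod_{j=1}^p\tau_{m_j}(x,s).
$$
Here $\gamma(m_1,\ldots,m_p)$ is the mean of $\prod_jy_j^{m_j-N+1}$ for $p$ points of the unit circle with joint density proportional to $\prod_{i<j}|y_i-y_j|^{2/p}$. These are real numbers that do not depend on $\bA$. For $p=2$ the relative angle has density $\frac14\sin(\phi/2)$ on $[0,2\pi]$, whose Fourier coefficients are $1/(1-4k^2)$. Thus
\begin{equation}\label{T24}
T=\tau_{N-1}\quad(\beta=2),\qquad\qquad T=\sum_{|k|<N}\frac{\tau_{N-1+k}\,\tau_{N-1-k}}{1-4k^2}\quad(\beta=4).
\end{equation}

\begin{cor}\label{even}
Let $\beta=2p$ with $p$ a positive integer, and let $\bA$, $N$ and $f$ be as in Theorem \ref{main}. Then
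$$
\E\big[\Tr f(\bW)\big]=(N-n)_+\,f(0)+\sum_d\int_0^\infty f(s)\,R_d(s)\,e^{-ps/d}\,ds .
$$
The sum runs over the distinct eigenvalues $d$ of $\bA$, and $R_d$ is the polynomial defined by
$$
R_d(s)\,e^{-ps/d}=\frac{\partial}{\partial s}\Res_{x=1/d}\frac{e^{-psx}\,T(x,s)}{x\,\chi(x)^p}.
$$
\end{cor}

\begin{proof}
We use case (b) of Theorem \ref{main} with $q=1$, $z=-s$ and $r$ as in (\ref{trf}). Let $T_\theta$ be defined like $T$, with the exponent $2/p$ replaced by $2/\theta$. Put
$$
G_\theta(x,s)=e^{-\theta sx}\chi(x)^{-\theta}T_\theta(x,s).
$$
We have $e^{sy}\chi(y)(1-y/x)^{-2}=\sum_m\tau_m(x,s)(y/x)^m$. Carrying out the circle integrals in (\ref{Idef}) therefore gives
$$
I(\theta,-s)=(-1)^pY(\theta)\int_{\cH_r}x^{N(\theta-p)}G_\theta(x,s)\,d^*x .
$$
The function $G_\theta$ is holomorphic in $x$ on the closed convex region bounded by $\cH_r$, and it decays exponentially there. Hence $\int_{\cH_r}G_\theta\,d^*x=G_\theta(0,s)$, which does not depend on $s$. Since $K=(-1)^{p+1}/(NY(p))$, differentiation at $\theta=p$ yields
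$$
\Psi_r(-s)=\mathrm{const}-\int_{\cH_r}\log x\;G_p(x,s)\,d^*x .
$$
The function $J(x)=x^{-1}\partial_sG_p(x,s)$ is regular at $0$. It is meromorphic, is real on the real axis, and has poles only at the points $1/d$. Collapse $\cH_r$ onto the ray $\arg x=\pi/3$, across which $\log x$ jumps by $2\pi i$. This gives
$$
\Psi_r'(-s)=\int_0^{e^{i\pi/3}\infty}J(x)\,dx .
$$
The complex conjugate of this integral is the integral along $\arg x=-\pi/3$, and $J$ decays exponentially between the two rays. By the residue theorem, $-\pi^{-1}\Im\Psi_r'(-s)=\sum_d\Res_{x=1/d}J(x)$. Now apply (\ref{trf}).
\end{proof}

\begin{obs}
Let $\beta=2$ and $n=N$, and assume that the $d_i$ are distinct. Then $J(x)$ is $-e^{-sx}/\chi(x)$ times the coefficient of $v^{n-1}$ in $e^{sxv}\chi(xv)/(1-v)$. Hence
$$
R_{d_i}(s)=\frac1{d_i}\sum_{k=0}^{n-1}c_{ik}\frac{s^{n-1-k}}{(n-1-k)!},\qquad\text{where}\qquad
\sum_{k=0}^{n-1}c_{ik}t^{n-1-k}=\prod_{j\neq i}\frac{t-d_j}{d_i-d_j}.
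$$
The $c_{ik}$ are the entries of the inverse Vandermonde matrix. By Cramer's rule, Corollary \ref{even} becomes the determinantal formula of \cite[Theorem 3.2]{TucciVega}.
\end{obs}

\noindent As an example we write out the two dimensional quaternion case.

\begin{cor}
Let $\beta=4$ and $n=N=2$, let $\bA$ have eigenvalues $a\neq b$, and let $f$ be as in Theorem \ref{main}. Then
$$
\E\big[\Tr f(\bW)\big]=\int_0^\infty f(s)\Big(R(s;a,b)\,e^{-2s/a}+R(s;b,a)\,e^{-2s/b}\Big)\,ds,
$$
where
$$
R(s;a,b)=\frac{4s\,\big(2(a-b)s^2-2b(3a-2b)s+b^2(5a-3b)\big)}{3a^2(a-b)^3}.
$$
\end{cor}

\begin{proof}
Put $\sigma_1=s-a-b$ and $\sigma_2=s^2/2-(a+b)s+ab$. Then $\tau_0=1$, $\tau_1=2+\sigma_1x$ and $\tau_2=3+2\sigma_1x+\sigma_2x^2$. By (\ref{T24}) we have $T=\tau_1^2-\frac23\tau_2$, so
$$
J(x)=-e^{-2sx}\,\frac{\frac43+4\sigma_1x+(2\sigma_1^2-\frac43\sigma_2)x^2}{(1-ax)^2(1-bx)^2}.
$$
Its residue at $x=1/a$ is $R(s;a,b)e^{-2s/a}$, and the residue at $1/b$ follows by symmetry.
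\end{proof}

\noindent We finish by showing that the numbers of variables in Theorem \ref{main} cannot be lowered. This requires fixing a class of formulas. A \emph{formula in $D$ variables} for the pair $(\beta,N)$ consists of
\begin{itemize}
\item a finite dimensional commutative unital $\C$--algebra $\mathcal{R}$,
\item polynomials $\varphi_m\in\mathcal{R}[x_1,\ldots,x_D]$ of degree at most $m$, for $m\geq1$,
\item a $\C$--linear functional $\ell$ on $\mathcal{R}[x_1,\ldots,x_D]$,
\end{itemize}
such that, for every $n$ and every $n\times n$ positive definite $\bA$,
\begin{equation}\label{rep}
\sum_{m\geq1}\frac{t^m}m\,\E\big[\Tr\bW^m\big]=\ell\Big(\exp\Big(\sum_{m\geq1}\frac{t^m}m\,\varphi_m\Tr\bA^m\Big)-1\Big)
\end{equation}
as formal power series in $t$.

\vspace{0.1cm}
\noindent The left side of (\ref{rep}) is the expansion of $-\E[\Tr\log(\bI-t\bW)]$. With $\mathcal{R}=\C$, the right side covers the termwise expansion of any $D$--fold integral of $\prod_k\det(\bI-tx_k\bA)^{\kappa_k}$. The exponents $\kappa_k$ are arbitrary, and so are the weight and the contour, provided they do not depend on $\bA$. Direct sums of algebras allow finite sums of such integrals. Nilpotent elements allow the integrand to be multiplied by a fixed polynomial in the traces $\Tr(t\bA)^m$, in the functions $\log\det(\bI-tx_k\bA)$ and in their derivatives with respect to $x_k$.

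\begin{theorem}\label{optimal}
Let $\beta/2=p/q$ in lowest terms, with $q=\infty$ if $\beta$ is irrational.
\begin{enumerate}
\item[(i)] The pair $(\beta,N)$ has a formula in $D$ variables if and only if $D\geq\min\{N,q\}$.
\item[(ii)] There are formulas in $D$ variables for all $N$, with $\dim\mathcal{R}$ bounded independently of $N$, if and only if $\beta$ is rational and $D\geq p+q$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $E_b$ be the linear functional on $\Sym$ with $E_b(P_\lambda)=[b]_\lambda[N\theta]_\lambda/h_\lambda$. Its value at any $F$ is a polynomial in $b$. For $b>(N-1)\theta$ it is the expectation in the Laguerre ensemble with $N$ points, by (\ref{kadell}). The functional $E_0$ takes the constant term, so it is multiplicative. Put $E'=\partial_bE_b|_{b=0}$.

By (\ref{binom}) and (\ref{moments}), the left side of (\ref{rep}) is $\sum_{\lambda\neq\emptyset}(t/\theta)^{|\lambda|}Q_\lambda(\bA)E'(P_\lambda)$. Let $\varphi$ be the homomorphism with $\varphi(\pp_m)=\theta^{m-1}\varphi_m$. By (\ref{cauchy}), the right side is the same sum with $\ell(\varphi(P_\lambda))$ in place of $E'(P_\lambda)$. The $Q_\lambda(\bA)$ are linearly independent as $n$ and $\bA$ vary. Thus (\ref{rep}) is equivalent to
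\begin{equation}\label{factor}
E'(F)=\ell(\varphi(F))\qquad\text{for all }F\in\Sym\text{ with zero constant term.}
\end{equation}

\noindent\emph{Necessity.} Let $\lambda$ and $\mu$ be nonempty partitions with at most $N$ rows. The identity $E_b(\cL_\lambda^b\cL_\mu^b)=\delta_{\lambda\mu}n_\lambda[b]_\lambda$ of (\ref{lag}) is polynomial in $b$, so we may differentiate it at $b=0$. Since $[0]_\lambda=[0]_\mu=0$, the polynomials $\cL_\lambda^0$ and $\cL_\mu^0$ have zero constant term. The terms in which the derivative falls on $\cL^b_\lambda$ or $\cL^b_\mu$ are therefore killed by $E_0$. Together with (\ref{factor}), this leaves
$$
\ell\big(\varphi(\cL_\lambda^0)\,\varphi(\cL_\mu^0)\big)=E'(\cL_\lambda^0\cL_\mu^0)
=\delta_{\lambda\mu}\,n_\lambda\prod_{\substack{(i,j)\in\lambda\\(i,j)\neq(1,1)}}\big(j-1-\theta(i-1)\big).
$$
The product vanishes exactly when $\beta$ is rational and $\lambda$ contains the box $(q+1,p+1)$. Let $\mathcal{P}_N$ be the set of nonempty partitions with at most $N$ rows for which it does not vanish. The last display shows that the elements $\varphi(\cL_\lambda^0)$, $\lambda\in\mathcal{P}_N$, are linearly independent over $\C$. Since $\varphi(\cL^0_\lambda)$ has degree at most $|\lambda|$,
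\begin{equation}\label{count}
\#\{\lambda\in\mathcal{P}_N:\ |\lambda|\leq M\}\leq\dim\mathcal{R}\cdot\binom{M+D}{D}\qquad\text{for all }M.
\end{equation}
The set $\mathcal{P}_N$ contains all the nonempty partitions with at most $\min\{N,q\}$ rows. So the left side of (\ref{count}) grows at least like a constant times $M^{\min\{N,q\}}$, and $D\geq\min\{N,q\}$. This proves necessity in (i), and it rules out irrational $\beta$ in (ii).

For rational $\beta$ in (ii), take $N=M$ in (\ref{count}). Start from the rectangle $(p^q)$. Attach any partition with at most $q$ rows to its right, and any partition with at most $p$ columns below it. These choices give distinct partitions that avoid the box $(q+1,p+1)$. For large $M$, at least a constant times $M^{p+q}$ of them have size at most $M$. Hence $D\geq p+q$.

\vspace{0.1cm}
\noindent\emph{Sufficiency.} Unused variables can always be added. The functional $E'$ kills every $P_\lambda$ with more than $N$ rows, so it factors through evaluation in $N$ variables. This is a formula with $D=N$ and $\mathcal{R}=\C$, and it settles both parts when $N<q$.

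Now let $q\leq N$. Fix $F$ with zero constant term, as a polynomial in the $\pp_m$ whose coefficients do not depend on $\theta$. Lemmas \ref{loop} and \ref{const}, with $c=N\theta$, give for all $\theta>0$
$$
\int_{\cH_1^q}\oint_{\cC_1^p}F[-x;-y]\,\omega\,d^*y\,d^*x=Z(\theta)\,E_{q\theta-p}(F).
$$
Since $E_0(F)=0$ for every $\theta$, the derivative of the right side at $\theta=p/q$ is $qZ(p/q)E'(F)$. The derivative of the left side is a linear functional of $\varphi(F)$, where
$$
\varphi(\pp_m)=(-1)^m\Big(\sum_kx_k^m-\Big(\frac1\theta-\frac\eta{\theta^2}\Big)\sum_jy_j^m\Big),\qquad\eta^2=0 .
$$
Explicitly, this functional sends $F_0+\eta F_1$ to the integral of $F_0\,\partial_\theta\omega+F_1\,\omega$. Since $Z(p/q)\neq0$, we obtain (\ref{factor}) with $D=p+q$ and $\mathcal{R}=\C[\eta]/(\eta^2)$. This proves (ii).

By (\ref{expand}), every monomial of degree greater than $p(N-q)$ in $y$ integrates to zero against $\omega$, for all $\theta$. So it also integrates to zero against $\partial_\theta\omega$. We may therefore move the $y_j$ into the algebra, and take for $\mathcal{R}$ the quotient of $\C[\eta,y_1,\ldots,y_p]$ by $\eta^2$ and by these monomials. This is a formula in $q$ variables, which proves (i).
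\end{proof}

\section{Conclusion}

\noindent We extended the trace formula of Tucci and Vega from square complex Gaussian matrices to the $\beta$--Wishart ensemble, for every $\beta>0$, all dimensions and every positive definite covariance. The tools were a version of Kadell's formula with two families of variables and a differentiation with respect to $\beta$. Within the class of formulas (\ref{rep}), the least number of integrations is the smaller of $N$ and the denominator of $\beta/2$, and it is $N$ when $\beta$ is irrational. All the results concern centered matrices with correlation on one side. Correlation on both sides, which \cite{SM,WWG} treat for $\beta=1,2$, is not covered here.

\end{document}
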